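\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\cS}{\mathcal S}
\def\A{{\bf A}}\def\B{{\bf B}}\def\D{{\bf D}}\def\G{{\bf G}}
\def\bH{{\bf H}}\def\I{{\bf I}}\def\R{{\bf R}}\def\X{{\bf X}}
\def\Y{{\bf Y}}\def\Z{{\bf Z}}\def\w{{\bf w}}\def\br{{\bf r}}

\title{Mean and variance of spatial-sign spectral statistics\\ for arbitrary tails and general dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

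\begin{abstract}
For spatial-sign covariance matrices with a general shape matrix, Chen and Wang obtained the Mar\v cenko--Pastur equation for tail index $\alpha\ge2$ and a central limit theorem for $\alpha>4$. We give two distributional fixed-point equations that determine the mean and the standard deviation of every smooth linear spectral statistic, whatever the tails. The error is at most a constant times one plus the second moment of the self-normalized sum of the innovations, which need only be exchangeable. It is bounded for all symmetric innovations and for regularly varying ones with $\alpha\ne1$, centered when $\alpha>1$. A bounded error is best possible. As consequences, we obtain a scalar equation that replaces the Mar\v cenko--Pastur equation for $\alpha<2$, and the centering and normalization in the central limit theorem when the variance diverges.
\end{abstract}

\noindent\textbf{Keywords:} heavy-tailed data, interpolation, linear spectral statistics, self-normalization, spatial-sign covariance matrices.

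\section{Introduction}
Many procedures of multivariate analysis depend on a covariance estimator through its eigenvalues. Suppose that the observations are $\X_j=\bSig^{1/2}\Z_j\in\mathbb R^p$, $1\le j\le n$, where the $\Z_j$ have i.i.d.\ standardized entries and $y=p/n$ is of order one. The empirical spectral distribution (ESD) of the sample covariance matrix is then close to the law whose Stieltjes transform solves the Mar\v cenko--Pastur (MP) equation
\begin{equation}\label{mp}
m=\frac1p\tr\big\{(1-y-yzm)\bSig-z\I\big\}^{-1};
\end{equation}
see \citet{MP} and \citet{Sil}. With four moments, the same law centers a linear spectral statistic (LSS) up to a bounded error. This precision underlies the central limit theorems (CLT) of \citet{BS} and \citet{PZ}.

For heavy-tailed data, a standard substitute is the spatial-sign covariance matrix
\[
\B=\frac pn\sum_{j=1}^n\frac{\X_j\X_j^\top}{\|\X_j\|^2}.
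\]
Its limiting spectral distribution (LSD) and CLT were derived by \citet{LWYZ} under more than four moments. For regularly varying entries with index $\alpha$, \citet{CW} extended \eqref{mp} to $\alpha\ge2$ and the CLT to $\alpha>4$. Below these thresholds the classical formulas fail in general, which raises two questions.
\begin{itemize}
\item\textbf{Question 1}: Which equation replaces \eqref{mp} for arbitrary tails, and does it still center the LSS up to a bounded error?
\item\textbf{Question 2}: What is the variance of the LSS for arbitrary tails?
\end{itemize}
An LSD alone does not answer Question 1. It locates $\tr f(\B)$ up to $o(p)$, whereas the fluctuations are at most of order $\sqrt p$ and can be much smaller.

The closest results concern $\bSig=\I$, where $\B$ has, up to scale, the nonzero eigenvalues of a sample correlation matrix. For symmetric entries with $\alpha<2$, \citet{HY} identified the LSD by its moments, and \citet{DHY} gave an implicit representation through limit points of the resolvent diagonal. \citet{BC} obtained LSDs for exchangeable vectors by the moment method. \citet{LPXZ} showed that $x^3P(|Z|>x)\to0$ characterizes the classical CLT. Beyond that threshold, \citet{CPW} and \citet{HHS} treated the statistic with $f(x)=x^2$. Without self-normalization, heavy-tailed CLTs are due to \citet{BGM}, \citet{BM} and \citet{Mal}.

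This paper answers both questions for general $\bSig$. We construct a probability measure $\mu_n$ and a quadratic form $v_n$ from fixed-point equations and prove that
\[
\Big|\E\tr f(\B)-p\int f\,d\mu_n\Big|+\Big|\sd\big(\tr f(\B)\big)-\sqrt{v_n(f)}\Big|\le C\kappa_p\|f\|.
\]
Here $\kappa_p$ measures how well the population is centered, and equals $2$ for symmetric i.i.d.\ entries. No moments, regular variation or convergence of $\bSig$ are required. To our knowledge, the bound is new even for $\bSig=\I$. When the variance stays bounded it yields tightness only, so for $\alpha>4$ the limit law of \citet{CW} remains the finer statement.

The proof compares $\B$ with a model on $N$ copies of the coordinate set, which becomes a tree as $N\to\infty$ with $n,p$ fixed. The main step shows that merging two models of size $N$ changes the mean \emph{and} the standard deviation by $O(1)$, uniformly in $N$, $p$ and the population. Several ideas are borrowed. Interpolating between a system and its two parts comes from \citet{GT} and \citet{BGT}, and the use of large random covers from \citet{Von}. Resolvent recursions on trees follow \citet{BL}. Describing a variance by two partially coupled copies follows \citet{BGM}, and the appearance of a random diagonal matrix reflects freeness over the diagonal \citep{Au}.

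Section 2 collects estimates for self-normalized vectors. Section 3 states the main results and Section 4 works out examples. All remaining proofs are in the Appendix.

\section{Preliminaries}
\subsection{Heavy-tailed populations and self-normalization}
Let $p\ge4$, and let $\Z\in\mathbb R^p$ have exchangeable coordinates with $P(\Z=0)=0$. Its law may depend on $p$. Put
\[
\Y=\Z/\|\Z\|,\qquad \kappa_p=1+\E(Y_1+\dots+Y_p)^2 .
\]
Exchangeability gives $\E Y_1^2=1/p$ and $\|\E\Y\Y^\top\|\le2\kappa_p/p$. We call the population \emph{$\alpha$-regularly varying} if the coordinates are i.i.d.\ copies of a fixed $Z$ such that $P(Z=0)=0$, the tail $P(|Z|>x)$ is regularly varying with index $-\alpha<0$, and $\E Z=0$ when $\alpha>1$.

\begin{prop}\label{p:kappa}
For an $\alpha$-regularly varying population, $\kappa_p=O(1)$ if $\alpha\neq1$, and $\kappa_p=p^{o(1)}$ if $\alpha=1$.
\end{prop}

\subsection{Quadratic forms}
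For $\alpha<2$, quadratic forms in $\Y$ need not concentrate, so we approximate their laws instead. For a real symmetric $M\times M$ matrix $\A$, write
\[
\psi_\A(a)=\frac1M\sum_{x=1}^Me^{iaA_{xx}} .
\]
\begin{prop}\label{p:quad}
For $M=p$ and an absolute constant $C$,
\[
\Big|\E e^{i\Y^\top\A\Y}-\E\prod_{l=1}^p\psi_\A(Y_l^2)\Big|\le\frac{C\kappa_p(1+\|\A\|)^3}{p}.
\]
\end{prop}

A vector \emph{scattered} on a set of $M$ sites is $\w=\sum_{l=1}^p\varepsilon_lY_l{\bf e}_{x_l}$. Here the $\varepsilon_l$ are symmetric signs, the positions $x_l$ are uniform on the set, and all are independent of each other and of $\Y$.

\begin{prop}\label{p:scat}
A scattered vector satisfies $\E\w\w^\top=\I/M$,
\[
P\big(|\|\w\|^2-1|>\tfrac12\big)\le\frac8M,\qquad
\Big|\E e^{i\w^\top\A\w}-\E\prod_{l=1}^p\psi_\A(Y_l^2)\Big|\le\frac{\|\A\|^2}M .
\]
\end{prop}

\subsection{Test functions}
Let $\mathbb D=\mathbb C\setminus[0,\infty)$ and $\Lambda(z)=2+|z|+1/\dist(z,[0,\infty))$. A real function $f$ on $[0,\infty)$ is \emph{admissible} if, for some complex measure $\omega$ on $\mathbb D$,
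\[
f'(x)=\int\frac{\omega(dz)}{x-z},\qquad \|f\|:=\int\Lambda^{15}\,d|\omega|<\infty .
\]
Any such $\omega$ may be used. Examples are $\log(x+s)$ with $s>0$, for which $\omega=\delta_{-s}$, and the real and imaginary parts of $(x-z)^{-1}$. By the Helffer--Sj\"ostrand formula, every $f\in C^{17}(\mathbb R)$ with compactly supported derivative is admissible. The exponents have not been optimized.

\section{Main results}
Let $\X_j=\bSig^{1/2}\Z_j$, where $\bSig=(\sigma_{kl})$ and $\tr\bSig=p$. For a constant $c>1$ we assume:
\begin{itemize}
\item[(a)] $1/c\le y=p/n\le c$.
\item[(b)] $1/c\le\lambda_{\min}(\bSig)\le\lambda_{\max}(\bSig)\le c$.
\item[(c)] $\Z_1,\dots,\Z_n$ are independent copies of an exchangeable vector $\Z$ as in Section 2.1.
\end{itemize}
The unknown of our equations is a random element of
\[
\cS=\Big\{z\mapsto a\Big(1+\int_{[0,\infty)}\frac{\nu(dx)}{x-z}\Big):\ \frac1c\le a\le c,\ \nu\ge0,\ \nu([0,\infty))\le c\Big\}.
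\]
We equip $\cS$ with locally uniform convergence on $\mathbb D$, and write $h(-\infty)$ for the constant $a$ of $h\in\cS$.

\subsection{Limiting spectral distribution}
Given a random $h\in\cS$, take the following objects, all independent: disjoint index sets $J_1,\dots,J_p$ of Poisson$(n)$ sizes, copies $\Y_j$ of $\Y$, copies $h_{jl}$ of $h$, and an index $K$ uniform on $\{1,\dots,p\}$. Define
\begin{gather}
d_k(z)=\sum_{j\in J_k}\frac{yY_{j1}^2}{\sigma_{kk}Y_{j1}^2+\sum_{l=2}^pY_{jl}^2h_{jl}(z)},\qquad\D=\diag(d_1,\dots,d_p),\label{d}\\
\G(z)=\big(\D(z)-z\bSig^{-1}\big)^{-1},\qquad\bH(z)=\bSig+y\G(z).\label{H}
\end{gather}
Our replacement for \eqref{mp} is
\begin{equation}\label{fp}
h\overset{d}{=}H_{KK}.
\end{equation}

\begin{theorem}\label{t:mean}
Under (a)--(c), equation \eqref{fp} has a unique solution in law, and
\[
m_n(z)=\frac1p\E\tr\big(\bSig^{1/2}\D(z)\bSig^{1/2}-z\I\big)^{-1}
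\]
is the Stieltjes transform of a probability measure $\mu_n$ on $[0,\infty)$. For every admissible $f$,
\[
\Big|\E\tr f(\B)-p\int f\,d\mu_n\Big|\le C\kappa_p\|f\|,
\]
where $C$ depends only on $c$. If $p\to\infty$ and $\kappa_p=o(p)$, the L\'evy distance between the ESD of $\B$ and $\mu_n$ tends to zero almost surely.
\end{theorem}

To first order, regular variation reduces \eqref{fp} to one scalar unknown. Put $\beta=\min(\alpha,2)/2$. For $\lambda>0$ let $\D_\lambda=\lambda^{-1}\I$ if $\beta=1$, and otherwise let
\[
\D_\lambda=\diag\Big(\sum_j\frac{yx_{kj}}{\lambda+\sigma_{kk}x_{kj}}\Big)_{k\le p},
\]
where the $\{x_{kj}\}_j$ are independent Poisson processes on $(0,\infty)$ with intensity $(\pi y)^{-1}\sin(\pi\beta)x^{-\beta-1}dx$.

\begin{prop}\label{p:lsd}
Assume (a), (b) and an $\alpha$-regularly varying population, with any $\alpha>0$. For each $s>0$ the equation
\begin{equation}\label{scalar}
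\lambda^\beta=\frac1p\sum_{k=1}^p\E\Big(\sigma_{kk}+y\big[(\D_\lambda+s\bSig^{-1})^{-1}\big]_{kk}\Big)^\beta
\end{equation}
has a unique positive root. With this root, almost surely as $p\to\infty$,
\[
\frac1p\tr(\B+s\I)^{-1}-\frac1p\E\tr\big(\bSig^{1/2}\D_\lambda\bSig^{1/2}+s\I\big)^{-1}\to0 .
\]
\end{prop}

For $\alpha\ge2$, equation \eqref{scalar} is \eqref{mp} with $z=-s$ and $1/\lambda=1-y-yzm$, which recovers the LSD of \citet{CW}. For $\alpha<2$ it closes on a fractional moment, as the equations of \citet{BDG} do for matrices without self-normalization.

\subsection{Central limit theorem}
The variance involves two solutions of \eqref{fp} that share a fraction $t\in[0,1]$ of their observations. For each $k$ take disjoint sets $J_k^0,J_k^1,J_k^2$ of independent Poisson sizes with means $nt$, $n(1-t)$, $n(1-t)$. Given a random pair $(h^{(1)},h^{(2)})\in\cS^2$, take independent copies $(h_{jl}^{(1)},h_{jl}^{(2)})$. For $a=1,2$ define $\bH^{(a)}$ by \eqref{d}--\eqref{H} with $J_k=J_k^0\cup J_k^a$ and $h_{jl}=h_{jl}^{(a)}$, using the same $\Y_j$. The second equation is
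\begin{equation}\label{fp2}
(h^{(1)},h^{(2)})\overset d=(H^{(1)}_{KK},H^{(2)}_{KK}).
\end{equation}
With the principal logarithm, put
\begin{gather*}
\Psi_f(h)=\int\log\frac{h(z)}{h(-\infty)}\,\omega(dz),\\
v_n(f)=n\int_0^1\cov\Big(\Psi_f\Big(\sum_{l=1}^pY_l^2h_l^{(1)}\Big),\Psi_f\Big(\sum_{l=1}^pY_l^2h_l^{(2)}\Big)\Big)dt .
\end{gather*}
Here the pairs $(h_l^{(1)},h_l^{(2)})$ are i.i.d.\ solutions of \eqref{fp2} with parameter $t$, independent of $\Y$.

\begin{theorem}\label{t:var}
Under (a)--(c), equation \eqref{fp2} has a unique solution in law for each $t$. For every admissible $f$ we have $v_n(f)\ge0$ and
\[
\Big|\sd\big(\tr f(\B)\big)-\sqrt{v_n(f)}\Big|\le C\kappa_p\|f\|,
\]
where $C$ depends only on $c$.
\end{theorem}

Once both parameters are known, a martingale argument gives the CLT.

\begin{prop}\label{p:clt}
Under (a)--(c), let $f$ be admissible and suppose that $v_n(f)/\kappa_p^2\to\infty$. Then
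\begin{equation}\label{clt}
\frac{\tr f(\B)-p\int f\,d\mu_n}{\sqrt{v_n(f)}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
\end{prop}

The next result makes the hypothesis easy to check. Let $h^0_k(z)=[\bSig+y(\lambda(z)^{-1}\I-z\bSig^{-1})^{-1}]_{kk}$, where $\lambda\in\cS$ solves $\lambda=p^{-1}\sum_kh_k^0$. This $\lambda$ is the analytic continuation of the root of \eqref{scalar} for $\beta=1$.

\begin{prop}\label{p:size}
Assume (a), (b) and an $\alpha$-regularly varying population.
\begin{itemize}
\item[(i)] If $0<\alpha<3$ and $f(x)=\log(x+s)$ with $s>0$, then $v_n(f)\ge p^{3-\max(\alpha,2)-o(1)}$. Hence \eqref{clt} holds for every sequence $\bSig$.
\item[(ii)] If $2<\alpha<4$, $\E Z^2=1$ and $f$ is admissible, then
\[
\frac{v_n(f)}{npP(Z^2>p)}=\frac{\alpha}{2p}\sum_{k=1}^p\int_0^\infty\Big\{\Psi_f\Big(\frac{\lambda+xh_k^0}{1+x}\Big)-\Psi_f(\lambda)\Big\}^2\frac{dx}{x^{1+\alpha/2}}+o(1).
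\]
Hence \eqref{clt} holds whenever the right side stays away from zero.
\end{itemize}
\end{prop}

\section{Examples}
\subsection{The spectral distribution depends on the eigenvectors}
Fix $y$ and $\alpha<2$. Consider
\[
\bSig'=\I_{p/2}\otimes\begin{pmatrix}1.2&0\\0&0.8\end{pmatrix},\qquad
\bSig''=\I_{p/2}\otimes\begin{pmatrix}1&0.2\\0.2&1\end{pmatrix}.
\]
They have the same eigenvalues, and the first is the design simulated by \citet{CW}. In both cases \eqref{scalar} does not depend on $p$, so the LSD exists. Campbell's formula gives
\[
\E(\D_\lambda)_{kk}=\sigma_{kk}^{\beta-1}\lambda^{-\beta},\qquad\var(\D_\lambda)_{kk}=y(1-\beta)\sigma_{kk}^{\beta-2}\lambda^{-\beta}.
\]
As $s\to\infty$ we have $\lambda^\beta=\theta(1+\beta y/s+O(s^{-2}))$, where $\theta=p^{-1}\sum_k\sigma_{kk}^\beta$. Expanding the Stieltjes transform to order $s^{-3}$ shows that the LSD has second moment
\[
y+\frac1{p\theta^2}\tr\big\{\bSig\diag(\sigma_{kk}^{\beta-1})\big\}^2 .
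\]
This equals $y+1.04$ for $\bSig''$. For $\bSig'$ it equals $y+1+\{(1.2^\beta-0.8^\beta)/(1.2^\beta+0.8^\beta)\}^2$, which is smaller. So for $\alpha<2$, no equation involving $\bSig$ only through its eigenvalues can describe the LSD.

\subsection{A CLT for every $\alpha<4$}
Take $\bSig'$ and $f(x)=\log(x+s)$. The expression in braces in Proposition \ref{p:size}(ii) is $\log\{(1+xh_k^0/\lambda)/(1+x\sigma_{kk})\}$, evaluated at $z=-s$. It vanishes only if $\lambda=h_k^0/\sigma_{kk}=1+y/(s+\sigma_{kk}/\lambda)$, which cannot hold for both values of $\sigma_{kk}$. Together with part (i), this proves \eqref{clt} for all $0<\alpha<4$.

\subsection{The errors cannot be $o(1)$}
Let $\bSig=\I$, fix $y$, and let the entries be symmetric signs. For some constant $T$, the probability $P(\|\B\|>T)$ is exponentially small. Take a smooth $0\le f\le1$ that vanishes on $[0,T]$ and equals one on $[T+1,\infty)$. Then $\E\tr f(\B)\to0$. Signs with mean $\sqrt{(T+1)/p}$ have the same $\mu_n$ and bounded $\kappa_p$. For them ${\bf1}^\top\B{\bf1}/p\to T+2$ in probability, so $\liminf\E\tr f(\B)\ge1$. Thus the error in Theorem \ref{t:mean} cannot be $o(1)$.

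For symmetric signs and $f(x)=\log(x+s)$, we have $\var d_k(-s)\le1/n$, and hence $v_n(f)=O(1/p)$. The classical CLT \citep{PZ} has positive limiting variance here, because $f$ is not affine. Thus the error in Theorem \ref{t:var} cannot be $o(1)$ either.

\appendix
\section{Auxiliary lemmas}
By scaling we assume $\|f\|\le1$ throughout. In Appendices A and C, constants $C$ depend only on $c$. We write $\|\cdot\|_{\rm tr}$ for the trace norm and $\|\cdot\|_q$ for the norm in $L^q(P)$.

\begin{lemma}\label{l:S}
The set $\cS$ is convex and compact. For $h\in\cS$ and $u=h(z)/h(-\infty)$,
\begin{equation}\label{u}
|u|\le2c\Lambda(z),\qquad\dist(u,(-\infty,0])\ge1/(2c\Lambda(z)).
\end{equation}
Let $\|h\|_*^2=|h(-\infty)|^2+\int\Lambda^2|h|^2d|\omega|$. Then $\|h-h'\|_*$ is continuous on $\cS^2$, and
\[
\|h\|_*+|\Psi_f(h)|\le C,\qquad|\Psi_f(h)-\Psi_f(h')|\le C\|h-h'\|_* .
\]
\end{lemma}
\begin{proof}
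Convexity is immediate, and compactness follows from vague compactness of the measures $\nu$. Let $T$ be multiplication by $x$ on $L^2(\nu)$ and let $e=1$. Then
\[
u=1+\langle e,(T-z)^{-1}e\rangle,\qquad1/u=1-\langle e,(T+e\otimes e-z)^{-1}e\rangle,
\]
so $|u|$ and $|1/u|$ are at most $1+c\Lambda$. Applying this to $\nu/(1+t)$ bounds $|u+t|$ from below for all $t\ge0$, which proves \eqref{u}. By convexity, $|\log h(z)-\log h'(z)|\le C\Lambda|h(z)-h'(z)|$. The other claims follow by Cauchy--Schwarz and dominated convergence.
\end{proof}

Let $\bSig_N=\I_N\otimes\bSig$. Its $Np$ coordinates, called sites, form $N$ blocks of size $p$. Put $\br(\w)=\sqrt y\,\bSig_N^{1/2}\w/\|\bSig_N^{1/2}\w\|$, with $\br(0)=0$. For $\B_0\succeq0$ define
\begin{gather*}
\G_0(z)=\bSig_N^{1/2}(\B_0-z\I)^{-1}\bSig_N^{1/2},\qquad\bH_0=\bSig_N+y\G_0,\\
\Phi(\B_0,\w)=\tr f\big(\B_0+\br(\w)\br(\w)^\top\big)-\tr f(\B_0).
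\end{gather*}

\begin{lemma}\label{l:inc}
Write $\br=\br(\w)$ and $\br'=\br(\w')$.
\begin{itemize}
\item[(i)] For $\w\ne0$, $\Phi(\B_0,\w)=\Psi_f(\w^\top\bH_0\w/\|\w\|^2)$. In particular $|\Phi|\le C$.
\item[(ii)] If $\R$ is the resolvent of $\B_0$, or that of $\B_0+\br'\br'^\top$, then
\[
|\Phi(\B_0+\br'\br'^\top,\w)-\Phi(\B_0,\w)|\le C\int\Lambda^2|\br^\top\R(z)\br'|^2\,d|\omega| .
\]
\item[(iii)] For $q=1,2$ and $|\|\w\|^2-1|\le1/2$,
\[
\Phi(\B_0,\w)^q=\int e^{i\w^\top\A_\theta(\B_0)\w}\,\nu_q(d\theta).
\]
The complex measure $\nu_q$ does not depend on $\B_0$ or $\w$. The matrices $\A_\theta(\B_0)$ are real symmetric and equivariant under permutations of the blocks. For a function $b\ge1$ with $\int b^3d|\nu_q|\le C$,
\[
\|\A_\theta(\B_0)\|\le b(\theta),\qquad\|\A_\theta(\B_0+\br'\br'^\top)-\A_\theta(\B_0)\|_{\rm tr}\le b(\theta).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $f(x)-f(0)=\int\log(1-x/z)\,\omega(dz)$. Adding $\br\br^\top$ to $\B_0$ increases $\tr\log(\I-\B_0/z)$ by $\log(1+\br^\top(\B_0-z\I)^{-1}\br)$. This holds for $z<0$ by the determinant lemma, and on $\mathbb D$ by analyticity. The argument of the logarithm equals $\w^\top\bH_0\w/\w^\top\bSig_N\w$. Since finitely supported $\nu$ are dense, the same identity shows that $\Psi_f$ is real and independent of the choice of $\omega$.

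(ii) Let $\R_0,\R_1$ be the two resolvents and $u'=1+\br'^\top\R_0\br'$. Then
\[
\br^\top(\R_0-\R_1)\br=(\br^\top\R_0\br')^2/u'=(\br^\top\R_1\br')^2u'.
\]
Apply \eqref{u} and the Lipschitz bound for the logarithm.

(iii) Take a smooth $\chi$ equal to one on $[1/(2c),2c]$ and supported in $[1/(4c),4c]$. Take a smooth $\chi_z$ equal to one on the set \eqref{u} and supported in its $1/(4c\Lambda)$-neighborhood, with $j$th derivatives $O(\Lambda^j)$. On $\mathbb R\times\mathbb C=\mathbb R^3$ define
\[
F_z(a,\zeta)=\chi(a)\chi_z(\zeta/a)\log(\zeta/a).
\]
Its $j$th derivatives are $O(\Lambda^{2j+1})$ and its support has volume $O(\Lambda^2)$. Therefore
\[
\int(1+|\tau|)^3|\widehat F_z(\tau)|\,d\tau\le C\|F_z\|_{H^5}\le C\Lambda^{12}.
\]
By (i), $\Phi=\int F_z(\w^\top\bSig_N\w,\w^\top\bH_0(z)\w)\,\omega(dz)$. Fourier inversion gives the claim for $q=1$, with $\theta=(z,\tau)$,
\[
\A_\theta=\tau_1\bSig_N+\tau_2\Re\bH_0(z)+\tau_3\Im\bH_0(z),\qquad b=C\Lambda(z)(1+|\tau|).
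\]
The trace-norm bound holds because $\R_0-\R_1$ has rank at most one. For $q=2$ use $\nu_1\otimes\nu_1$, $\A_\theta+\A_{\theta'}$ and $b(\theta)+b(\theta')$.
\end{proof}

\begin{lemma}\label{l:swap}
Let $L=L_0+X$ and $L'=L_0+X'$, where $L_0\in L^2$ is $\mathcal F$-measurable and $|X|,|X'|\le C$. If $\|\E(X^q-X'^q\mid\mathcal F)\|_2\le\delta$ for $q=1,2$, then
\[
|\E L-\E L'|+\big|\sqrt{1+\var L}-\sqrt{1+\var L'}\big|\le C\delta .
\]
\end{lemma}
\begin{proof}
The bound on the means is clear. Next,
\[
\var L-\var L'=2\cov\big(L_0,\E(X-X'\mid\mathcal F)\big)+\var X-\var X' .
\]
Since $\sd L_0\le\sd L+C$, this is at most $C\delta(1+\sd L)$ in absolute value. Divide by the sum of the two square roots.
\end{proof}

\section{Proofs of the self-normalization and quadratic form propositions}
\subsection{Proof of Proposition \ref{p:kappa}}
We use the Laplace representation, as in \citet{GGM} and \citet{CW}. With $\varphi(u)=\E e^{-uZ^2}$ and $g(u)=\E Ze^{-uZ^2}$,
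\[
\kappa_p=2+p(p-1)\int_0^\infty g(u)^2\varphi(u)^{p-2}du .
\]
For fixed $u_0>0$, the range $u\ge u_0$ contributes at most $\varphi(u_0)^{p-2}/2$ to the integral, which is exponentially small.

For $\alpha\neq1$ and small $u$ we claim that $g^2\le C(1-\varphi)|\varphi'|$. If $\alpha<1$, then $|g|\le\E\min(|Z|,u^{-1/2})$. If $\alpha>1$, then $|g|\le\E|Z|\min(1,uZ^2)$. For $\alpha<3$, Karamata's theorem therefore gives $|g|\le Cu^{-1/2}P(Z^2>1/u)$. Both $1-\varphi$ and $u|\varphi'|$ are at least $C^{-1}P(Z^2>1/u)$, so the claim follows. For $\alpha\ge3$ we have $g^2\le u(\E Z^2)^2\sim(1-\varphi)|\varphi'|$. The claim bounds the remaining integral by $C\int_0^1(1-v)v^{p-2}dv=C/(p(p-1))$.

For $\alpha=1$ and small $\delta>0$, use $|g|\le Cu^{-\delta}$ and $1-\varphi\ge C^{-1}u^{1/2+\delta}$. The integral is then $O(p^{-(1-2\delta)/(1/2+\delta)})$. Let $\delta\to0$.\qed

\subsection{Proof of Proposition \ref{p:quad}}
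Write $\Y^\top\A\Y=Q+W$, where $Q=\sum_kA_{kk}Y_k^2$. Then
\begin{equation}\label{tay}
|\E e^{i(Q+W)}-\E e^{iQ}|\le|\E We^{iQ}|+\E W^2/2 .
\end{equation}

\emph{Off-diagonal part.} We decouple as in the usual proof of the Hanson--Wright inequality. Up to a factor at most $4$, $W$ is the average of $W_I=\Y_I^\top\A_{IJ}\Y_J$ over the sets $I$ of size $\lfloor p/2\rfloor$, where $J=I^c$. Fix $I$, and let $\E'$ denote expectation given the two unordered collections $\{Y_k\}_{k\in I}$ and $\{Y_k\}_{k\in J}$. Under $\E'$, the vectors $\Y_I$ and $\Y_J$ are independent and uniformly permuted. The sum $s_I=\sum_{k\in I}Y_k$ satisfies
\[
\E s_I^2=|I|/p+|I|(|I|-1)\E Y_1Y_2\le\kappa_p ,
\]
and so does $s_J$.

The matrix $\E'\Y_I\Y_I^\top$ has one eigenvalue $s_I^2/|I|$, and its other eigenvalues are equal and at most $1/(|I|-1)$. Since $\|\A_{IJ}\Y_J\|\le\|\A\|$, we get $\E W_I^2\le C\kappa_p\|\A\|^2/p$.

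Split $Q=Q_I+Q_J$ and put ${\bf m}_I=\E'\Y_Ie^{iQ_I}$. Then $\E'W_Ie^{iQ}={\bf m}_I^\top\A_{IJ}{\bf m}_J$. Exchanging $Y_k$ and $Y_{k'}$ for $k,k'\in I$ shows that
\[
|m_k-m_{k'}|\le2\|\A\|\,\E'(Y_k^2+Y_{k'}^2)\le4\|\A\|/|I| .
\]
Also $|\sum_{k\in I}m_k|\le|s_I|$. Hence $\|{\bf m}_I\|^2\le(|s_I|+4\|\A\|)^2/|I|$, and likewise for $J$. So \eqref{tay} is at most $C\kappa_p(1+\|\A\|)^3/p$.

\emph{Diagonal part.} This compares sampling with and without replacement; see \citet{Bob} and \citet{Roos} for related bounds. By exchangeability we may replace $Q$ by $\sum_la_lb_{\pi(l)}$, where $a_l=Y_l^2$, $b_k=A_{kk}$ and $\pi$ is an independent uniform permutation. Condition on $\Y$ and set
\[
P_l=\prod_{j<l}e^{ia_jb_{\pi(j)}},\qquad g_l(k)=e^{ia_lb_k}-\psi_\A(a_l).
\]
By telescoping, $|\E P_{p+1}-\prod_l\psi_\A(a_l)|\le\sum_l|\E P_lg_l(\pi(l))|$. Since $\sum_kg_l(k)=0$,
\[
p\,\E P_lg_l(\pi(l))=\sum_{j=1}^p\E P_l\{g_l(\pi(l))-g_l(\pi(j))\}.
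\]
Exchange $\pi(j)$ and $\pi(l)$ in the second half of the $j$th term. For $j\ge l$ this leaves $P_l$ unchanged, so the term vanishes. For $j<l$ it changes $P_l$ by at most $2a_j\|\A\|$, while $|g_l|\le2a_l\|\A\|$. The total error is at most $4\|\A\|^2p^{-1}\sum_{j<l}a_ja_l\le2\|\A\|^2/p$.\qed

\subsection{Proof of Proposition \ref{p:scat}}
The formula for $\E\w\w^\top$ is immediate. Write $\w^\top\A\w=\sum_lY_l^2A_{x_lx_l}+W$. The first sum has characteristic function $\E\prod_l\psi_\A(Y_l^2)$ at $1$. Averaging over the signs gives $\E(W\mid\Y,x_1,\dots,x_p)=0$ and
\[
\E W^2=2\sum_{l\ne l'}\E Y_l^2Y_{l'}^2\,\frac{\tr\A^2}{M^2}\le\frac{2\|\A\|^2}M .
\]
Now use the analogue of \eqref{tay}. The tail bound is Chebyshev's inequality with $\A=\I$.\qed

\section{Proofs of Theorems \ref{t:mean} and \ref{t:var}}
\subsection{The fixed-point equations}
We use the following criterion \citep[Appendix]{KN}. Suppose $g$ is analytic on $\mathbb D$, $\Im g\ge0$ on $\mathbb C^+$, $g\ge0$ on $(-\infty,0)$, and $sg(-s)\to a$ as $s\to\infty$. Then $g$ is the Stieltjes transform of a measure of mass $a$ on $[0,\infty)$.

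The denominators in \eqref{d} lie in $\cS$ by convexity. Hence $\Im d_k\le0$ on $\mathbb C^+$, and $d_k$ is nonnegative and bounded on $(-\infty,0)$. It follows that $\G$ is analytic on $\mathbb D$, that $\Im\G\succeq0$ on $\mathbb C^+$, that $0\preceq\G(-s)\preceq\bSig/s$, and that $s\G(-s)\to\bSig$. By the criterion, $H_{kk}\in\cS$, and $m_n=p^{-1}\E\tr\bSig^{-1}\G$ is the transform of a probability measure on $[0,\infty)$.

Now apply \eqref{d}--\eqref{H} to two coupled inputs $h,h'$, with all other randomness shared, and evaluate at $z=-s$. The denominators are at least $1/c$ and $ny\E Y_1^2=1$, so $\E|d_k-d_k'|\le c^2\E|h-h'|$. The resolvent identity gives
\begin{equation}\label{tn}
\|\G-\G'\|_{\rm tr}\le(c/s)^2\sum_k|d_k-d_k'| .
\end{equation}
Therefore, for $s\ge s_0=2c^3$,
\begin{equation}\label{contr}
\E|H_{KK}(-s)-H'_{KK}(-s)|\le\tfrac14\E|h(-s)-h'(-s)| .
\end{equation}
The function $\rho(h,h')=\int_{s_0}^{s_0+1}|h(-s)-h'(-s)|ds$ is a continuous metric on the compact space $\cS$, so it induces the topology. By \eqref{contr}, the map in \eqref{fp} is a contraction for the associated Wasserstein distance, and it has a unique fixed point. Applying \eqref{contr} to each component proves the same for \eqref{fp2}, whose marginals solve \eqref{fp}. The same argument with $d_k=1/\lambda$ constructs the function $\lambda\in\cS$ of Section 3.2.

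\subsection{Comparison with a large model}
Let $\w_1,\dots,\w_{Nn}$ be independent and scattered on $Np$ sites, and put
\[
\B_N=\sum_{j=1}^{Nn}\br(\w_j)\br(\w_j)^\top,\qquad L_N=\tr f(\B_N),\qquad L=\tr f(\B).
\]
\begin{lemma}\label{l:double}
We have $|\E L-\E L_1|+|\sd L-\sd L_1|\le C\kappa_p$. For every $N\geq 1$,
\[
|\E L_{2N}-2\E L_N|+|\sd L_{2N}-\sqrt2\sd L_N|\le C .
\]
\end{lemma}
\begin{proof}
Note that $\B=\sum_j\br(\Y_j)\br(\Y_j)^\top$ with $\Y_j=\Z_j/\|\Z_j\|$. Replace the $\Y_j$ by scattered vectors one at a time, and let $\B_0$ be the sum of the other $n-1$ terms. By Lemma \ref{l:inc}(iii) and Propositions \ref{p:quad} and \ref{p:scat}, the conditional $q$th moments of $\Phi(\B_0,\Y)$ and $\Phi(\B_0,\w)$ differ by at most $C\kappa_p/p$ for $q=1,2$. Applying Lemma \ref{l:swap} $n$ times proves the first claim.

For the second, divide $2N$ blocks into two halves of $M=Np$ sites each. Start with $Nn$ independent pairs $(\w_+,\w_-)$, where $\w_+$ and $\w_-$ are independently scattered on the two halves. The resulting statistic is a sum of two independent copies of $L_N$. Replace the pairs, one at a time, by pairs $(\w,\w')$ independently scattered on all $2M$ sites. The final statistic is $L_{2N}$. Since $Nn\le cM$, it suffices to verify the hypothesis of Lemma \ref{l:swap} at each step with $\delta=C/M$.

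Fix a step, and let $\B_0$ be the sum over the other pairs. Because whole pairs are replaced, \emph{the law of $\B_0$ is invariant under exchange of the halves}. Let $X$ and $X'$ be the increments of $\tr f$ caused by the old and the new pair.

By Proposition \ref{p:scat}, each of the scattered vectors satisfies $\E|\br^\top{\bf u}|^2\le C\|{\bf u}\|^2/M$ for every fixed complex ${\bf u}$. Lemma \ref{l:inc}(ii) then shows that $X$ differs from $\Phi(\B_0,\w_+)+\Phi(\B_0,\w_-)$ by a bounded variable whose conditional absolute mean is at most $C/M$. The same holds for $X'$. Let $m_{+,q}$, $m_{-,q}$, $m_{0,q}$ be the $q$th moments, given $\B_0$, of $\Phi(\B_0,\cdot)$ at $\w_+$, $\w_-$, $\w$. Then
\begin{align*}
\E(X-X'\mid\B_0)&=m_{+,1}+m_{-,1}-2m_{0,1}+O(1/M),\\
\E(X^2-X'^2\mid\B_0)&=m_{+,2}+m_{-,2}-2m_{0,2}+2(m_{+,1}m_{-,1}-m_{0,1}^2)+O(1/M).
\end{align*}
In view of $4ab=(a+b)^2-(a-b)^2$, it remains to prove
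\begin{equation}\label{mid}
\|m_{+,q}+m_{-,q}-2m_{0,q}\|_2\le C/M,\qquad\|m_{+,1}-m_{-,1}\|_4\le C/\sqrt M .
\end{equation}

Let $\psi^\pm_\theta(a)$ be the average of $\exp(ia[\A_\theta(\B_0)]_{xx})$ over the sites $x$ of the corresponding half, and let $\psi_\theta^0=(\psi_\theta^++\psi_\theta^-)/2$. Lemma \ref{l:inc}(iii) and Proposition \ref{p:scat} give
\[
m_{\bullet,q}=\int\E_\Y\prod_{l=1}^p\psi_\theta^\bullet(Y_l^2)\,\nu_q(d\theta)+O(1/M),\qquad\bullet\in\{+,-,0\}.
\]
For fixed $a\ge0$, the difference $\psi_\theta^+(a)-\psi_\theta^-(a)$ has mean zero by the invariance of $\B_0$. It is a function of at most $2cM$ independent vectors. Changing one of them changes it by at most $2ab(\theta)/M$, because the trace norm dominates the sum of the absolute diagonal entries. McDiarmid's inequality yields
\[
\|\psi_\theta^+(a)-\psi_\theta^-(a)\|_4\le Ca\,b(\theta)/\sqrt M .
\]
This bound is linear in $a$, and $\sum_lY_l^2=1$. So for every value of $\Y$, the sum $S_\theta=\sum_l|\psi_\theta^+(Y_l^2)-\psi_\theta^-(Y_l^2)|$ satisfies $\|S_\theta\|_4\le Cb(\theta)/\sqrt M$.

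Finally, consider $P(t)=\prod_l\{t\psi_\theta^+(Y_l^2)+(1-t)\psi_\theta^-(Y_l^2)\}$ on $[0,1]$. All factors lie in the unit disc, so $|P'|\le S_\theta$ and $|P''|\le S_\theta^2$. Thus
\[
|P(1)-P(0)|\le S_\theta,\qquad|P(1)+P(0)-2P(1/2)|\le S_\theta^2/4 .
\]
Minkowski's inequality and $\int b^2d|\nu_q|\le C$ give \eqref{mid}.
\end{proof}

By the lemma, doubling $N$ changes $\E L_N/N$ by at most $C/N$, and $\sd L_N/\sqrt N$ by at most $C/\sqrt N$. Summing along powers of two, we get
\begin{equation}\label{dy}
\Big|\E L-\frac{\E L_N}N\Big|+\Big|\sd L-\frac{\sd L_N}{\sqrt N}\Big|\le C\kappa_p,\qquad N=1,2,4,\dots
\end{equation}

\subsection{The limit of the large model}
\begin{lemma}\label{l:tree}
For fixed $n$ and $p$, as $N\to\infty$, we have $\E L_N/N\to p\int f\,d\mu_n$ and $\var L_N/N\to v_n(f)$.
\end{lemma}
\begin{proof}
\emph{Exploration.} Fix $m\ge1$, and give one block depth $0$. For $i=0,\dots,m-1$, reveal all vectors with a position in a block of depth $i$, and give depth $i+1$ to the new blocks that they hit. There are $Nnp$ independent positions, each uniform on $Np$ sites. So the number of revealed vectors is tight, and the probability of reaching a block twice tends to zero.

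The revealed structure thus converges in total variation to the following tree. Every site in a block of depth less than $m$ carries an independent Poisson$(n)$ number of child vectors. Each child has its other $p-1$ positions at uniform sites of distinct new blocks. By exchangeability, the position in the parent block may be labeled $1$. On the tree, $\w^\top\bSig_N\w=\sum_l\sigma_{x_lx_l}Y_l^2$.

\emph{Boundary conditions.} Take $\B_0=\B_N$. For real ${\bf u}$ and $s>0$,
\[
{\bf u}^\top\G_0(-s){\bf u}=\sup_\phi\Big\{2{\bf u}^\top\phi-s\phi^\top\bSig_N^{-1}\phi-\sum_{j:\w_j\ne0}\frac{y(\w_j^\top\phi)^2}{\w_j^\top\bSig_N\w_j}\Big\}.
\]
Deleting the unrevealed vectors gives an upper bound. Restricting $\phi$ to the blocks of depth less than $m$ gives a lower bound. Both are computed by eliminating subtrees, using
\[
\min_{\phi_2,\dots,\phi_p}\Big\{\Big(\sum_{l=1}^pv_l\phi_l\Big)^2+\sum_{l=2}^p\frac{\phi_l^2}{g_l}\Big\}=\frac{v_1^2\phi_1^2}{1+\sum_{l\ge2}v_l^2g_l}.
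\]
Here $g_l$ is the diagonal entry, at $x_l$, of the inverse matrix for the $l$th subtree, and $v_l^2=yY_l^2/\sum_i\sigma_{x_ix_i}Y_i^2$. With $h_l=\sigma_{x_lx_l}+yg_l$, the coefficient of $\phi_1^2$ is exactly the summand in \eqref{d}.

The two bounds are therefore the results of $m$ iterations of \eqref{d}--\eqref{fp}, started from $\sigma_{KK}(1-y/z)$ and from $\sigma_{KK}$. Both starting values lie in $\cS$. By \eqref{tn} and \eqref{contr}, for $s\ge s_0$ both bounds are within $O(4^{-m})$ in $L^1$ of a coupled copy of the fixed point.

\emph{Mean.} By symmetry of the blocks, it follows that $(Np)^{-1}\E\tr(\B_N+s\I)^{-1}\to m_n(-s)$ for $s\ge s_0$. So the expected ESD of $\B_N$ converges weakly to $\mu_n$. Its first moment is at most one, and $|f(x)-f(0)|\le C\log(2+x)$. Uniform integrability gives the first limit.

\emph{Variance.} Let $\Delta_j$ be the martingale differences of $L_N$ for the filtration generated by $\w_1,\w_2,\dots$. Let $\B^{(1)}$ and $\B^{(2)}$ share $j-1$ scattered vectors and have $Nn-j$ further independent ones each. With two more independent vectors $\w,\w'$,
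\[
\E\Delta_j^2=\E\,\Phi(\B^{(1)},\w)\Phi(\B^{(2)},\w)-\E\,\Phi(\B^{(1)},\w)\Phi(\B^{(2)},\w').
\]
Let $j/(Nn)\to t$, and explore all three kinds of vectors, starting from the $2p$ blocks hit by $\w$ and $\w'$. The limit consists of $2p$ independent trees with Poisson means $nt$, $n(1-t)$, $n(1-t)$.

Apply the two bounds to each $\B^{(a)}$, with ${\bf u}=\w$ and ${\bf u}=\w'$. They split as sums over the trees, and each tree contributes iterates of \eqref{fp2}. Integrate over $s\in[s_0,s_0+1]$, then let $N\to\infty$ and $m\to\infty$. The three elements of $\cS$ that Lemma \ref{l:inc}(i) associates with $(\B^{(1)},\w)$, $(\B^{(2)},\w)$ and $(\B^{(2)},\w')$ converge jointly in law, in the metric $\rho$. Their limits are $\sum_lY_l^2h_l^{(1)}$, $\sum_lY_l^2h_l^{(2)}$, and an independent copy of the latter.

As $\Psi_f$ is bounded and continuous, $\E\Delta_j^2$ tends to the covariance in the definition of $v_n(f)$. Bounded convergence in $\var L_N/N=n\int_0^1\E\Delta_{\lceil tNn\rceil}^2dt$ finishes the proof.
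\end{proof}

Letting $N\to\infty$ in \eqref{dy} proves $v_n(f)\ge0$ and the inequalities of both theorems. By Lemma \ref{l:inc}(i) and McDiarmid's inequality, $(L-\E L)/p\to0$ almost surely. Apply this to a countable dense family of functions in $C_c^\infty$. Since the ESD and $\mu_n$ have first moments at most one, the assertion on the L\'evy distance follows.\qed

\section{Proof of the LSD: Proposition \ref{p:lsd}}
Constants may now depend on $s$ and on the law of $Z$. Equation \eqref{scalar} reads $\Theta(\lambda)=1$, where
\[
\Theta(\lambda)=\frac1p\sum_k\E\Big(\frac{\sigma_{kk}}\lambda+y\big[(\lambda\D_\lambda+\lambda s\bSig^{-1})^{-1}\big]_{kk}\Big)^\beta .
\]
The matrix $\lambda\D_\lambda$ is nondecreasing in $\lambda$, so the continuous function $\Theta$ is strictly decreasing. It crosses $1$ in $I_s=[1/c,c+c^2/s]$. Because of the term $\sigma_{kk}/\lambda$, we also have $|\Theta(\lambda)-\Theta(\lambda')|\ge|\lambda-\lambda'|/C$ on $I_s$.

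Let $h$ solve \eqref{fp}, and put $\lambda_p=(\E h(-s)^\beta)^{1/\beta}\in I_s$. With $W_1$ the Wasserstein distance, we claim that
\begin{equation}\label{w1}
\max_kW_1\big(d_k(-s),(\D_{\lambda_p})_{kk}\big)\to0 .
\end{equation}
Given the claim, couple the entries independently over $k$. Then \eqref{fp} and \eqref{tn} give $\Theta(\lambda_p)\to1$, so $\lambda_p-\lambda\to0$. Since $\E|(\D_{\lambda_p}-\D_\lambda)_{kk}|\le C|\lambda_p-\lambda|$, another use of \eqref{tn} lets us replace $\D$ by $\D_\lambda$ in $m_n(-s)$. Theorem \ref{t:mean} and Proposition \ref{p:kappa} then give the result. It remains to prove \eqref{w1}.

\emph{Case $\alpha\ge2$.} Here $p\E Y_1^4\to0$ \citep[Proposition 2.1]{CW}. Given $\Y$, the denominator in \eqref{d} differs from $\lambda_p$ by at most $C(\sum_lY_l^4)^{1/2}$ in $L^2$. By exchangeability,
\[
|\E d_k-1/\lambda_p|\le Cp\,\E Y_1^2\Big(\sum_lY_l^4\Big)^{1/2}\le C(p\E Y_1^4)^{1/2}.
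\]
Also $\var d_k\le Cp\E Y_1^4$. This proves \eqref{w1}.

\emph{Case $\alpha<2$.} Second moments are bounded. So it suffices to prove weak convergence along subsequences on which $y$, $\sigma_{kk}$ and $\lambda_p$ converge, say to $y$, $\sigma$ and $\lambda$. Choose $b_p$ with $pP(Z^2>b_p)\to1$, and let $\xi=Z_1^2/b_p$. We have $1-\varphi(u)\sim\Gamma(1-\beta)P(Z^2>1/u)$ as $u\to0$ \citep[Corollary 8.1.7]{Bin}. Since $h(-s)\in I_s$, Laplace transforms give
\[
b_p^{-1}\sum_{l\ge2}Z_l^2\xrightarrow dS,\qquad S_p:=b_p^{-1}\sum_{l\ge2}Z_l^2h_l(-s)\xrightarrow d\lambda S .
\]
Here $\E e^{-uS}=\exp(-\Gamma(1-\beta)u^\beta)$, so $\beta\E S^{-\beta}=\sin(\pi\beta)/\pi$. The compound Poisson formula reads
\[
-\log\E e^{-ud_k}=\frac py\E\Big\{1-\exp\Big(-\frac{uy\xi}{\sigma_{kk}\xi+S_p}\Big)\Big\}.
\]
On $(\delta,\infty)$ the measures $pP(\xi\in dx)$ converge weakly to $\beta x^{-\beta-1}dx$. The contribution of $\xi\le\delta$ is at most a constant times
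\[
p\E(Y_1^2;\xi\le\delta)=1-p\E(Y_1^2;\xi>\delta)\to1-\E\int_\delta^\infty\frac x{x+S}\beta x^{-\beta-1}dx .
\]
As $\delta\to0$, this tends to $1-\beta\E S^{-\beta}\pi/\sin(\pi\beta)=0$. After the substitution $x\mapsto Sx$, the Laplace exponent therefore converges to
\[
\frac{\sin\pi\beta}{\pi y}\int_0^\infty\Big\{1-\exp\Big(-\frac{uyx}{\lambda+\sigma x}\Big)\Big\}x^{-\beta-1}dx .
\]
This is also the limiting exponent of $(\D_{\lambda_p})_{kk}$.\qed

\section{Proofs of the CLT}
\subsection{Proof of Proposition \ref{p:clt}}
By the two theorems, $\sigma_n=\sd L$ satisfies $\sigma_n/\kappa_p\to\infty$, and it suffices to treat $(L-\E L)/\sigma_n$. The martingale differences of $L$ are bounded. Let $V_j$ be their conditional variances. By the martingale CLT \citep[Corollary 3.1]{HH}, we need only show that $\sd(\sum_jV_j)=o(\sigma_n^2)$.

Write $\br_i=\br(\Y_i)$, and let $\br=\br(\Y)$ be an independent copy, so that $\|\E\br\br^\top\|\le C\kappa_p/p$. Let $\B_{-j}$ and $\B_{-ij}$ omit the indicated observations, and denote their resolvents by $\R_j$ and $\R_{ij}$. Then $V_j=\var_\Y\phi$, where $\phi(\Y)=\E_{>j}\Phi(\B_{-j},\Y)$ and $\E_{>j}$ integrates out the observations after the $j$th.

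For $i<j$, let $\phi_i$ and $V_{j,i}$ result from replacing $\br_i$ by an independent copy $\br_i'$. Lemma \ref{l:inc}(ii) gives
\[
|\phi-\phi_i|\le C\E_{>j}\int\Lambda^2\big(|\br^\top\R_j\br_i|^2+|\br^\top\R_{ij}\br_i'|^2\big)d|\omega| .
\]
Also $\sum_{i<j}|\br^\top\R_j\br_i|^2\le y\|\R_j\B_{-j}\R_j^*\|\le C\Lambda^3$. Consequently
\[
\E_\Y|\phi-\phi_i|\le C\kappa_p/p,\qquad\sum_{i<j}\E_{\br_i'}|\phi-\phi_i|\le C\kappa_p .
\]
With $\bar\phi=\phi-\E_\Y\phi$ we have $V_j-V_{j,i}\le2\E_\Y\bar\phi(\phi-\phi_i)$. By Cauchy--Schwarz,
\[
(V_j-V_{j,i})_+^2\le\frac{C\kappa_p}p\E_\Y\big(\bar\phi^2|\phi-\phi_i|\big).
\]
The Efron--Stein inequality now gives $\var V_j\le\sum_{i<j}\E(V_j-V_{j,i})_+^2\le C\kappa_p^2\E V_j/p$. Hence
\[
\sd\Big(\sum_jV_j\Big)\le\frac{C\kappa_p}{\sqrt p}\sum_j\sqrt{\E V_j}\le C\kappa_p\sigma_n=o(\sigma_n^2).\qed
\]

\subsection{Proof of Proposition \ref{p:size}}
(i) Let $\R=(\B_{-12}+s\I)^{-1}$. Given the first two observations, the second difference of $L$ in them has conditional mean
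\[
U=\E_\R\log\Big(1-\frac{(\br_1^\top\R\br_2)^2}{(1+\br_1^\top\R\br_1)(1+\br_2^\top\R\br_2)}\Big).
\]
The second-order Hoeffding component of $L$ is $U$ centered in each variable. By Lemma \ref{l:inc}(ii), the centering terms are $O(\kappa_p/p)$. Orthogonality of the components gives
\[
\var L\ge\binom n2\big(\|U\|_2-C\kappa_p/p\big)_+^2 .
\]
Put $\A=\bSig^{1/2}(\E\R)\bSig^{1/2}$, so that $\|\A\|\le C$. Jensen's inequality gives $|U|\ge(\Y_1^\top\A\Y_2)^2/C$. As $\|\E\B\|\le C\kappa_p$, it also gives $A_{kk}\ge1/(C\kappa_p)$.

Fix $0<\gamma<\min(\alpha,2)$ and let $a_p=(2p\E|Z|^\gamma)^{1/\gamma}$. By Markov's inequality, any $p-1$ given coordinates of $\Z$ have Euclidean norm at most $a_p$ with probability at least $1/2$. Consider the event that, in both $\Z_1$ and $\Z_2$, the $k$th coordinate exceeds $C_1\kappa_pa_p$ in absolute value and the rest has norm at most $a_p$. For large $C_1$ these $p$ events are disjoint, and on the $k$th we have $|\Y_1^\top\A\Y_2|\ge A_{kk}/2$. Since $\kappa_p=p^{o(1)}$,
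\[
\|U\|_2^2\ge C^{-1}\kappa_p^{-4}\,p\,P(|Z|>C_1\kappa_pa_p)^2\ge p^{1-2\alpha/\gamma-o(1)} .
\]
As $\gamma\uparrow\min(\alpha,2)$, the exponent tends to $1-\max(\alpha,2)>-2$. This bounds $\var L$ from below, and Theorem \ref{t:var} transfers the bound to $v_n(f)$.

(ii) Realize the solution of \eqref{fp2} as $h^{(a)}=H^{(a)}_{KK}$. The case $\alpha\ge2$ of Appendix D and \eqref{tn} give $\E\rho(h^{(a)},h_K^0)\to0$. By compactness, $\E\|h^{(a)}-h_K^0\|_*\to0$ and $\|\E h-\lambda\|_*\to0$. These statements involve only the marginals, so they are uniform in $t$.

Let $\epsilon=pP(Z^2>p)\to0$ and $X_a=\Psi_f(\sum_lY_l^2h_l^{(a)})-\Psi_f(\E h)$. By Lemma \ref{l:S}, $X_a$ is bounded and
\[
|X_a|\le C\Big\|\frac1p\sum_lZ_l^2(h_l^{(a)}-\E h)\Big\|_*+C\Big|\frac1p\sum_lZ_l^2-1\Big| .
\]
Fix $\delta>0$, and let $N_\delta$ count the indices with $Z_l^2>\delta p$. Then $P(N_\delta\ge2)=O_\delta(\epsilon^2)$. As $\|\cdot\|_*$ is a Hilbert seminorm, Karamata's theorem gives
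\begin{align*}
\E(X_a^2;N_\delta=0)&\le\frac Cp\E(Z^4;Z^2\le\delta p)+C\{\E(Z^2;Z^2>\delta p)\}^2\\
&\le C\delta^{2-\alpha/2}\epsilon+o(\epsilon).
\end{align*}
The same bound holds for $(\E X_a)^2$, because $P(N_\delta\ge1)=O_\delta(\epsilon)$.

Finally, $P(N_\delta=1)\sim\delta^{-\alpha/2}\epsilon$. Given this event, the large value $x=Z_l^2/p$ converges in law to the density $\frac\alpha2\delta^{\alpha/2}x^{-1-\alpha/2}$ on $(\delta,\infty)$. By the same truncated moment bound, the other terms satisfy
\[
\frac1p\sum_{i\ne l}Z_i^2=1+o_P(1),\qquad\frac1p\sum_{i\ne l}Z_i^2h_i^{(a)}=\lambda+o_P(1).
\]
Hence both $X_1$ and $X_2$ equal $\Psi_f((\lambda+xh_K^0)/(1+x))-\Psi_f(\lambda)+o_P(1)$, with the same uniform $K$ independent of $x$. These functions of $x$ are uniformly Lipschitz and bounded by $C\min(1,x)$. Letting $p\to\infty$ and then $\delta\to0$ shows that $\cov(X_1,X_2)/\epsilon$ equals the stated expression up to $o(1)$, uniformly in $t$. Integrate over $t$ and multiply by $n$.\qed

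\end{document}
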